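# ON STEP LENGTHS THAT MAKE BROYDEN'S METHOD MONOTONE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $F$ be a $C^2$ map in $R^m$ with $F(x_0)<0$ whose Newton path increases from $x_0$ to a solution. Enough damping then makes Newton's iterates increase to that solution. We ask whether step lengths can do the same for Broyden's good method started from $B_0=\kappa F'(x_0)$. For $m=2$ and $\kappa$ above an explicit bound, all sufficiently small step lengths with divergent sum succeed. If moreover $F'$ is antitone and its values are strictly diagonally dominant M-matrices, then $\kappa=1$ suffices and all Broyden matrices are M-matrices. For every $m\ge3$ there is a system for which no $\kappa>0$ and no positive step lengths succeed; for $m\ge4$ its Jacobians can be M-matrices. We also give two sufficient conditions valid in every dimension.

**KEY WORDS AND PHRASES.** Broyden's method, step lengths, monotone convergence, partial ordering in $R^m$, M-matrix.

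**AMS SUBJECT CLASSIFICATION CODE.** 65H10.

## 1. INTRODUCTION.

Let $F:D\subset R^m\to R^m$ be twice continuously differentiable on an open set $D$, with $m\ge2$. Broyden's good method [1] for $F(x)=0$, with step lengths $\gamma_n>0$, is

$$x_{n+1}=x_n+s_n,\qquad s_n=-\gamma_nB_n^{-1}F(x_n),\qquad y_n=F(x_{n+1})-F(x_n), \tag{1.1}$$

$$B_{n+1}=B_n+\frac{(y_n-B_ns_n)s_n^T}{s_n^Ts_n}. \tag{1.2}$$

For unit steps, Broyden, Dennis and Moré [2] proved local superlinear convergence, and Gay [3] proved finite termination on linear systems. Griewank [4] and Li and Fukushima [5] obtained global convergence for safeguarded versions with line searches. These results do not concern the order of the iterates.

For Newton's method there is a classical theory of monotone convergence under order convexity or concavity [6, Section 13.3]. If the Newton path is increasing, small steps make concavity unnecessary, since the damped method is Euler's method for that path.

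Sen, Chattopadhyay and Saha [7] proposed a monotone theory for (1.1), (1.2). They take $F$ isotone and $B_0$ a strictly diagonally dominant M-matrix. They assume inequalities on all later steps and matrices, and they assume that suitable $\gamma_n$ can be found. Their Remark 3.1 points out that the inequalities are not known in advance, and their Remark 2.1 allows $B_n$ to be rescaled.

This leads to our question. *When the Newton path is increasing, can the step lengths and the scale of $B_0=\kappa F'(x_0)$ always be chosen so that Broyden's iterates increase to the solution?* We show that the answer is yes for $m=2$ (Theorem 3.2) and no for every $m\ge3$ (Theorem 4.1). We know of no earlier theorem, in several variables, that derives monotone convergence of (1.1), (1.2) from conditions on $F$, $x_0$, $B_0$ and the size of the step lengths alone.

Our positive results use the limit of the Broyden matrices as the steps shrink. The closest work known to us is that of Georg [8] and of Allgower and Georg [9, Chapter 7], who use Broyden updates in predictor-corrector methods for tracing curves. Here there are no corrector steps. We also use Bishop's parallel frame [10], Desoer's argument for slowly varying systems [11], and the stabilizability test of Hautus [12].

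Section 2 collects the preliminaries. Section 3 proves the convergence theorems and Section 4 the negative result. Section 5 gives two examples, and Section 6 discusses limitations.

## 2. MATHEMATICAL PRELIMINARIES.

Inequalities between vectors or matrices are componentwise, and $x>0$ means that every component $x^i$ is positive. We write $|\cdot|$ for the Euclidean norm and its operator norm.

**DEFINITION 2.1.** An M-matrix is a nonsingular matrix with nonpositive off-diagonal entries and nonnegative inverse. The map $F'$ is antitone if $x\le y$ implies $F'(x)\ge F'(y)$.

We use the standard fact that a matrix with nonpositive off-diagonal entries is an M-matrix if it sends some positive vector to a positive vector [13, Chapter 6].

**DEFINITION 2.2.** Let $F(x_0)=-b<0$. An *increasing Newton path* is a $C^2$ curve $x:[0,1]\to D$ with $x(0)=x_0$ such that $J(t)=F'(x(t))$ is nonsingular and

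$$F(x(t))=-(1-t)b,\qquad v(t):=x'(t)=J(t)^{-1}b>0.$$

We put $x^*=x(1)$.

Such a path exists if $D=R^m$ and $F'(x)^{-1}$ is nonnegative and bounded, because $F$ is then a diffeomorphism by Hadamard's theorem [6].

**DEFINITION 2.3.** The method *converges monotonically* if all iterates are defined, $x_n<x_{n+1}$, $F(x_n)<F(x_{n+1})<0$, and $x_n\to x^*$. An *$\varepsilon$-sequence* is a sequence with $0<\gamma_n\le\varepsilon$ and $\sum\gamma_n=\infty$.

Throughout Sections 2 and 3 we assume:

**(A)** There is an increasing Newton path, and $B_0$ is nonsingular with $B_0v(0)=\kappa b$ for some $\kappa>0$.

The matrix $B_0=\kappa F'(x_0)$ always qualifies.

Let $\tau=v/|v|$. Choose an $m\times(m-1)$ matrix $N(0)$ whose columns are an orthonormal basis of $\tau(0)^\perp$, and solve $N'=-\tau\,\tau'^TN$. The columns of $N(t)$ are then an orthonormal basis of $\tau(t)^\perp$; this is the parallel frame of [10]. Define $H(t)$ by

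$$H'=\frac{v'v^T}{|v|^2}H,\qquad H(0)=\big(I+(\kappa-1)\tau(0)\tau(0)^T\big)B_0^{-1}, \tag{2.1}$$

and put

$$B(t)=H(t)^{-1},\qquad M(t)=I-J(t)H(t),\qquad S(t)=N(0)^TB_0^{-1}J(t)N(t).$$

**LEMMA 2.1.**

(i) $H(t)b=v(t)$, $\ N(t)^TH(t)=N(0)^TB_0^{-1}$, and $\det H(t)=\kappa|v(t)|/(|v(0)|\det B_0)$.

(ii) $M(t)b=0$. The remaining eigenvalues of $M(t)$ are $1-\lambda$, where $\lambda$ runs through the eigenvalues of $S(t)$.

(iii) $B(t)N(t)=B_0N(0)-b\int_0^t\tau'^TN/|v|$.

**PROOF.** Both $Hb$ and $v$ solve $u'=v'v^Tu/|v|^2$, and they agree at $t=0$. Since $N^T\tau'=N^Tv'/|v|$, we have $(N^TH)'=0$. The determinant follows from Liouville's formula. This proves (i).

Now $HJv=v$, so in the basis $(\tau,N)$ the matrix $HJ$ is block triangular with diagonal blocks $1$ and $N^THJN=S$. As $JH$ is similar to $HJ$, (ii) follows.

Finally $B'=-Bv'v^T/|v|^2$ annihilates $N$. Hence $(BN)'=-B\tau\,\tau'^TN=-b\,\tau'^TN/|v|$, and $B(0)N(0)=B_0N(0)$. ∎

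For step lengths in $(0,1)$ put

$$\pi_n=\prod_{k<n}(1-\gamma_k),\qquad t_n=1-\pi_n,\qquad h_n=t_{n+1}-t_n=\gamma_n\pi_n,\qquad H_n=B_n^{-1},$$

$$b_n=-F(x_n)/\pi_n,\qquad v_n=H_nb_n,\qquad J_n=\int_0^1F'(x_n+\theta s_n)\,d\theta,\qquad e_n=J_nv_n-b_n.$$

Thus $s_n=h_nv_n$, $y_n=h_n(b_n+e_n)$ and $\sum h_n\le1$.

**LEMMA 2.2.** We have

$$B_{n+1}=B_n+\frac{e_nv_n^T}{|v_n|^2},\qquad b_{n+1}=b_n-\frac{\gamma_ne_n}{1-\gamma_n}. \tag{2.2}$$

If $B_{n+1}$ is nonsingular, then

$$v_{n+1}=v_n-\frac{H_{n+1}e_n}{1-\gamma_n},\qquad H_{n+1}=H_n+(1-\gamma_n)\frac{(v_{n+1}-v_n)v_n^T}{|v_n|^2}H_n, \tag{2.3}$$

$$J_nv_{n+1}-b_{n+1}=A_ne_n,\qquad A_n:=\frac{I-J_nH_{n+1}}{1-\gamma_n}. \tag{2.4}$$

**PROOF.** Substituting for $s_n$ and $y_n$ gives (2.2). Hence $B_{n+1}v_n=J_nv_n=b_{n+1}+e_n/(1-\gamma_n)$. This yields the first formula of (2.3), and then (2.4). The second formula of (2.3) follows from $H_{n+1}-H_n=-H_{n+1}(B_{n+1}-B_n)H_n$. ∎

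**LEMMA 2.3.** For every $K$ there are $\varepsilon_0,C>0$ with the following property. Let $n\ge1$, let all step lengths be at most $\varepsilon\le\varepsilon_0$, and suppose that

$$|e_k|\le K\varepsilon\quad(1\le k<n),\qquad \sum_{1\le k<n}|e_k|\le K. \tag{2.5}$$

Then $B_n$ is nonsingular, the next step stays in $D$, and

$$|x_n-x(t_n)|\le C\varepsilon\pi_n,\qquad |b_n-b|+|v_n-v(t_n)|+|H_n-H(t_n)|\le C\varepsilon. \tag{2.6}$$

**PROOF.** The first step is $s_0=\gamma_0v(0)/\kappa$. Therefore $b_1=b+O(\varepsilon)$ and

$$B_1=B_0+(J(0)-B_0)\tau(0)\tau(0)^T+O(\varepsilon)=B(0)+O(\varepsilon),$$

which gives (2.6) for $n=1$.

Fix $\eta>0$ so small that matrices within $\eta$ of some $H(t)$ have uniformly bounded inverses, and that $F$ is uniformly bi-Lipschitz on the balls of radius $2\eta$ about the points $x(t)$. Suppose that

$$|x_k-x(t_k)|\le\eta,\qquad |H_k-H(t_k)|\le\eta\qquad(1\le k\le n). \tag{2.7}$$

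The constants below depend on $K$ but not on $n$.

By (2.2) and (2.5), $b_k=b+O(\varepsilon)$ for $k\le n$. Since $F(x_k)-F(x(t_k))=\pi_k(b-b_k)$, we get $x_k-x(t_k)=O(\varepsilon\pi_k)$. The $|v_k|$ are bounded above and away from zero, so $J_k=J(t_k)+O(\varepsilon)$. For $k<n$ the identity $v_k=J_k^{-1}(b_k+e_k)$ gives

$$z_k:=v_k-v(t_k)=O(\varepsilon),$$

and (2.3) extends this to $k=n$.

Put $a=v/|v|^2$. By (2.3), $H_{k+1}-H_k=O(|e_k|)$ and

$$H_{k+1}-H_k=\big[v(t_{k+1})-v(t_k)+z_{k+1}-z_k\big]a(t_k)^TH_k+O(\varepsilon|e_k|).$$

The sequence $a(t_k)^TH_k$ has bounded total variation, by (2.5). Summation by parts therefore shows that the terms containing $z_{k+1}-z_k$ add up to $O(\varepsilon)$. By (2.1),

$$H(t_{k+1})-H(t_k)=\big[v(t_{k+1})-v(t_k)\big]a(t_k)^TH(t_k)+O(h_k^2).$$

Subtracting and summing, we obtain

$$|H_j-H(t_j)|\le C_1\varepsilon+C_1\sum_{1\le k<j}h_k|H_k-H(t_k)|\qquad(j\le n).$$

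Gronwall's inequality now gives (2.6).

If also $|e_n|\le K\varepsilon$, then $B_{n+1}-B_n$ and $x_{n+1}-x_n$ are $O(\varepsilon)$. So (2.7) extends to $n+1$ when $\varepsilon_0$ is small, and the lemma follows by induction. ∎

**LEMMA 2.4** (cf. [11]). Let $P(t)$ be continuous on a compact interval, with spectral radius less than $1$ at each point. There are $\eta>0$, $K_0\ge1$ and $q<1$ such that $|t_{k+1}-t_k|\le\eta$ and $|P_k-P(t_k)|\le\eta$ for all $k$ imply $|P_{k-1}\cdots P_j|\le K_0q^{k-j}$.

**PROOF.** By compactness and Cauchy's formula for $P(t)^l$, there is an $l$ with $|P(t)^l|\le1/4$ for all $t$. For small $\eta$, any product of $l$ consecutive $P_k$ then has norm at most $1/2$. ∎

## 3. CONVERGENCE.

Let $\Delta$ be the open disc $|\lambda-1|<1$.

**THEOREM 3.1.** Assume (A), and assume that the eigenvalues of $S(t)$ lie in $\Delta$ for all $t\in[0,1]$. Then for all sufficiently small $\varepsilon$ and every $\varepsilon$-sequence:

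(a) (2.6) holds for all $n\ge1$, and the method converges monotonically;

(b) if the off-diagonal entries of every $B(t)$ are negative, then $B_1,B_2,\dots$ are M-matrices.

**PROOF.** By (2.4),

$$e_{k+1}=A_ke_k+(J_{k+1}-J_k)v_{k+1}.$$

There is an $L$ such that $|e_1|\le L\varepsilon$, and such that the last term has norm at most $L(h_k+h_{k+1})$ whenever the iterates are near the path and $|v_k|,|v_{k+1}|\le1+\max|v|$. By Lemma 2.1(ii), Lemma 2.4 applies to $P=M$. Put $K=3K_0L/(1-q)$.

Suppose that (2.5) holds for some $n$; for $n=1$ it is empty. Lemma 2.3 gives $A_k=M(t_k)+O(\varepsilon)$ for $1\le k<n$. Hence, for $\varepsilon$ below a bound independent of $n$,

$$|e_j|\le K_0L\Big(q^{j-1}\varepsilon+\sum_{1\le k<j}q^{j-1-k}(h_k+h_{k+1})\Big)\qquad(1\le j\le n).$$

This gives (2.5) for $n+1$. Thus (2.5) and (2.6) hold for every $n$.

For small $\varepsilon$ the vectors $v_n$, $b_n$ and $b_n+e_n$ are positive, also for $n=0$. Hence $s_n>0$, $y_n>0$ and $F(x_n)<0$. Since $\sum\gamma_n=\infty$, we have $\pi_n\to0$ and $x_n\to x^*$.

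In case (b), (2.6) shows that $B_n$ has negative off-diagonal entries, and $B_nv_n=b_n$ with $v_n,b_n>0$. ∎

In the plane the hypothesis can always be met. We write adj for the adjugate matrix.

**THEOREM 3.2.** Let $m=2$ and let $F$ have an increasing Newton path. Let $G$ be any matrix with $Gv(0)=b$ and $\det G\cdot\det J(0)>0$, for instance $G=F'(x_0)$. Put $B_0=\kappa G$ and

$$\kappa_0=\max_{0\le t\le1}\frac{|(\operatorname{adj}J(t))\,b|}{2\,|(\operatorname{adj}G)\,b|}.$$

(a) If $\kappa>\kappa_0$, the method converges monotonically for every $\varepsilon$-sequence with $\varepsilon$ sufficiently small (depending on $\kappa$).

(b) If $G$ is an M-matrix and $\kappa$ is sufficiently large, then for all sufficiently small $\varepsilon$ every $B_n$ is also an M-matrix.

(c) Suppose that $F'$ is antitone, that each $F'(x)$ is an M-matrix strictly diagonally dominant by rows, and that $G=F'(x_0)$. Then $\kappa_0<1$. With $B_0=F'(x_0)$ and $\varepsilon$ sufficiently small, the method converges monotonically and every $B_n$ is an M-matrix.

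**PROOF.** (a) Here $S(t)$ is a number, and by Lemma 2.1

$$S(t)=\det\big(J(t)H(t)\big)=\frac{|v(t)|\det J(t)}{\kappa\,|v(0)|\det G}=\frac{|(\operatorname{adj}J(t))\,b|}{\kappa\,|(\operatorname{adj}G)\,b|}.$$

So $0<S(t)<2$, and Theorem 3.1 applies.

(b) Take $N=(-\tau^2,\tau^1)^T$. By Lemma 2.1,

$$B(t)=\kappa\,GN(0)N(t)^T+Z(t),$$

where $Z(t)$ is bounded and independent of $\kappa$. The vectors $GN(0)$ and $N(t)$ both have the strict sign pattern $(-,+)$. For large $\kappa$ the off-diagonal entries of $B(t)$ are therefore negative, and Theorem 3.1(b) applies.

(c) Write $J=J(t)$. Diagonal dominance shows that both components of

$$(\operatorname{adj}J)\,b=\big(J_{22}b^1+|J_{12}|b^2,\ |J_{21}|b^1+J_{11}b^2\big)^T$$

are less than $J_{22}b^1+J_{11}b^2$. Since $x(t)\ge x_0$, we have $J\le G$. Hence

$$|(\operatorname{adj}J)\,b|<\sqrt2\,(G_{22}b^1+G_{11}b^2)\le2\,\big|(G_{22}b^1,\,G_{11}b^2)\big|\le2\,|(\operatorname{adj}G)\,b|.$$

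So $\kappa_0<1$, and (a) gives monotone convergence.

It remains to determine the signs in $B_n$. Let $\nu_n=(-s_n^2,s_n^1)^T/|s_n|$. By (1.2), $B_{n+1}=J_n+w_n\nu_n^T$ with $w_n=(B_n-J_n)\nu_n$. With $J_{-1}=B_0$ and $w_{-1}=0$ this gives

$$w_n=(J_{n-1}-J_n)\nu_n+(\nu_{n-1}^T\nu_n)\,w_{n-1}.$$

The steps are positive and $F'$ is antitone, so $J_{n-1}\ge J_n$ and $0\le\nu_{n-1}^T\nu_n\le1$. The first component of $(J_{n-1}-J_n)\nu_n$ is at most $(J_{n-1}-J_n)_{12}$. By induction $w_n^1\le(B_0-J_n)_{12}$, and this bound is nonnegative. Therefore

$$(B_{n+1})_{12}=(J_n)_{12}+w_n^1\,s_n^1/|s_n|\le(B_0)_{12}\le0.$$

Exchanging the coordinates gives $(B_{n+1})_{21}\le0$. Since $B_{n+1}v_{n+1}=b_{n+1}$, the matrix $B_{n+1}$ is an M-matrix. ∎

**REMARK 3.1.** If $\det J(0)>0$, one may take $G=\operatorname{diag}(b^i/v^i(0))$ in (b). So every planar map with an increasing Newton path and $\det F'(x_0)>0$, isotone or not, admits a positive diagonal $B_0$ for which small steps give both monotone iterates and M-matrices throughout.

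When $S(t)$ leaves $\Delta$, carefully chosen step lengths may still succeed. Put

$$g(t)=-\tfrac12\big(I+M(t)\big)J(t)v'(t).$$

We use the following result of Hautus [12]. Let $M$ be a real matrix and $g$ a real vector, with $z^Tg\ne0$ for every complex left eigenvector $z$ of $M$ whose eigenvalue has modulus at least $1$. Then $M+gf^T$ has spectral radius less than $1$ for some real vector $f$.

**THEOREM 3.3.** Assume (A) and the following:

(i) the eigenvalues of $S(0)$ lie in $\Delta$;

(ii) for each $t\in[0,1]$, $z^Tg(t)\ne0$ for every left eigenvector $z$ of $M(t)$ whose eigenvalue has modulus at least $1$.

Then for all sufficiently small $\varepsilon$ there are step lengths $\gamma_n=\varepsilon(1+o(1))$, uniformly in $n$ as $\varepsilon\to0$, for which (2.6) holds and the method converges monotonically.

**PROOF.** By the result just quoted and compactness, we can divide $[0,1]$ into finitely many closed intervals, on each of which one vector $f$ makes the spectral radius of $M(t)+g(t)f^T$ less than $1$. By (i), we may take $f=0$ on the first interval. Let $f(t)$ be the resulting step function, and let $K_0,q$ serve in Lemma 2.4 for all the intervals.

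The matrix $I-M=JH$ is nonsingular. Define $\bar r=(I-M)^{-1}g$, take $\gamma_0=\varepsilon$, and for $n\ge1$ set

$$r_n=\frac{F'(x_n)v_n-b_n}{\pi_n},\qquad w_n=r_n-\varepsilon\bar r(t_n),\qquad \gamma_n=\varepsilon+f(t_n)^Tw_n.$$

The first step gives $|w_1|\le L\varepsilon$ for some $L$. Suppose that

$$|w_k|\le(K_0L+1)\varepsilon,\qquad \varepsilon/2\le\gamma_k\le2\varepsilon\qquad(1\le k\le n). \tag{3.1}$$

We have

$$e_k=\pi_kr_k+(J_k-F'(x_k))v_k.$$

This is $O(h_k)$, with a fixed constant, as long as $x_k$ is near the path and $|v_k|\le1+\max|v|$. Applying Lemma 2.3 successively, we obtain (2.5) and (2.6) up to the index $n+1$, with constants independent of $n$.

Differentiating $Jv=b$ gives $F''(x(t))[v,v]=-Jv'$. Consequently both $(J_k-F'(x_k))v_k$ and $(F'(x_{k+1})-J_k)v_{k+1}$ equal

$$-\tfrac12h_k\big(J(t_k)v'(t_k)+o(1)\big).$$

By (2.4), $\pi_{k+1}r_{k+1}=A_ke_k+(F'(x_{k+1})-J_k)v_{k+1}$. It follows that

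$$r_{k+1}=M(t_k)r_k+\gamma_kg(t_k)+o(\varepsilon).$$

Since $\bar r$ is continuous and $\bar r=M\bar r+g$, we get

$$w_{k+1}=\big(M(t_k)+g(t_k)f(t_k)^T\big)w_k+o(\varepsilon),$$

uniformly in $k$ and $n$.

On the first interval, Lemma 2.4 gives $|w_k|\le K_0Lq^{k-1}\varepsilon+o(\varepsilon)$, and there $\gamma_k=\varepsilon$. The number of steps in that interval tends to infinity as $\varepsilon\to0$. So $w_k=o(\varepsilon)$ on leaving it, and by Lemma 2.4 this persists on each of the finitely many later intervals. Thus (3.1) holds for $n+1$, and $\gamma_{n+1}=\varepsilon+o(\varepsilon)$. Monotone convergence follows as in Theorem 3.1. ∎

**REMARK 3.2.** For $m=3$, condition (ii) holds at $t$ if $\tau'(t)\ne0$ and the eigenvalues of $S(t)$ are not real. Indeed, the relevant eigenvalue $\mu$ of $M$ is not real, and $z^Tg=-\frac12(1+\mu)z^TJv'$. The independent vectors $z,\bar z$ both annihilate $b$. So $z^Tg=0$ would make $Jv'$ parallel to $b$, that is, $\tau'=0$.

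## 4. NON-CONVERGENCE.

We now allow step lengths of any size. We also allow the scalar form of the rescaling in [7, Remark 2.1]:

$$B_{n+1}=p_nB_n\Big(I-\frac{s_ns_n^T}{s_n^Ts_n}\Big)+\frac{y_ns_n^T}{s_n^Ts_n},\qquad p_n>0. \tag{4.1}$$

For $p_n=1$ this is (1.2).

**THEOREM 4.1.** For every $m\ge3$ there are a $C^\infty$ diffeomorphism $F$ of $R^m$ and a number $d>0$ with the following properties.

(i) $F(0)<0$, and $F'(x)^{-1}$ is positive and bounded on $R^m$. If $m\ge4$, every $F'(x)$ is an M-matrix.

(ii) Let $x_0=0$ and $B_0=\kappa F'(0)$, and apply (1.1), (4.1) with arbitrary positive $\kappa,\gamma_k,p_k$. If $x_0\le x_1\le\dots\le x_n$, then $|x_n-x^*|\ge d$.

**PROOF.** Let $\mathbf 1=(1,\dots,1)^T$. We first construct a smooth family of nonsingular matrices $A(\omega)$, $0\le\omega\le1$, a subspace $W\ni\mathbf 1$, and a nonzero vector $\ell\perp W$, such that

$$A(\omega)W=W,\qquad A(0)^T\ell=u,\qquad A(1)^T\ell=-u. \tag{4.2}$$

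For $m=3$, let $W$ be spanned by $\mathbf 1$, let $Q=I-\mathbf{11}^T/3$, and let $R(\omega)$ be the rotation about $\mathbf 1$ through the angle $\pi\omega$. Put

$$A(\omega)=\mathbf{11}^T/3+6R(\omega)Q.$$

Its inverse $\mathbf{11}^T/3+R(\omega)^TQ/6$ is positive, and (4.2) holds for any nonzero $\ell\perp\mathbf 1$.

For $m\ge4$, let $W=\{x:x^1=x^3,\ x^2=x^4\}$ and $\ell=(1,1,-1,-1,0,\dots,0)^T$. Put

$$G(\omega)=\begin{pmatrix}1&-2(1-\omega)^2\\-2\omega^2&1\end{pmatrix},\qquad A(\omega)=\operatorname{diag}\big(G(\omega),G(\omega),I\big)-\delta_0\mathbf{11}^T.$$

Since $\det G\ge3/4$, each $G(\omega)$ is an M-matrix. For small $\delta_0>0$, each $A(\omega)$ is thus an M-matrix with negative off-diagonal entries, and so has a positive inverse. The column sums of $G(0)$ and $G(1)$ are $(1,-1)$ and $(-1,1)$, which gives (4.2).

Let $\delta>0$. Choose a smooth $\omega:[0,\infty)\to[0,1]$ which is $0$ near $0$, is $1$ on $[1,\infty)$, and satisfies $r|\omega'(r)|\le\delta$. This is possible because $\int_0^1dr/r$ diverges. Choose a smooth $\chi$ which is $0$ on $(-\infty,m]$, is positive on $(m,\infty)$, and satisfies $0\le\chi'\le\delta$. Define

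$$F(x)=A(\omega(|x|))\,x+\chi(\mathbf 1^Tx)\,\ell-c\,\mathbf 1,\qquad c>0.$$

Then $F'(x)=A(\omega(|x|))+O(\delta)$ uniformly on $R^m$. The properties of $A(\omega)$ just noted are open conditions, so (i) holds for small $\delta$. Hence $F$ is a diffeomorphism, its Newton path from $0$ is increasing, and $x^*>0$. For large $c$ there is no zero in the compact set $\{x\ge0,\ \mathbf 1^Tx\le m\}$, so $\mathbf 1^Tx^*>m$.

Put $\varphi=\ell^TF$. If $\mathbf 1^Tx>m$, then $|x|>1$, and so

$$\varphi(x)=-u^Tx+|\ell|^2\chi(\mathbf 1^Tx). \tag{4.3}$$

In particular $u^Tx^*>0$. We shall show that $u^Tx_n\le0$ as long as the steps are nonnegative. This gives (ii) with $d=u^Tx^*/|u|$.

From (1.1) and (4.1),

$$B_{k+1}^T\ell=p_kB_k^T\ell+\big[\varphi(x_{k+1})-\varphi(x_k)+p_k\gamma_k\varphi(x_k)\big]\frac{s_k}{|s_k|^2}. \tag{4.4}$$

If $x\in W$ and $\mathbf 1^Tx\le m$, then $F(x)\in W$ and $\varphi(x)=0$. So while $\mathbf 1^Tx_k\le m$, induction gives

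$$x_k\in W,\qquad B_kW=W,\qquad s_k\in W,\qquad B_k^T\ell=\kappa_ku\ \text{ with }\kappa_k>0.$$

By (4.2) we have $u\perp W$, so $u^Tx_k=0$ for these $k$.

Let $j$ be the first index, if there is one, with $\mathbf 1^Tx_j>m$. Then $x_j\in W$, and (4.3) gives $\varphi(x_j)>0=\varphi(x_{j-1})$. By (4.4), the following holds for $k=j$:

$$B_k^T\ell=\kappa_ku+w_k,\quad \kappa_k>0,\quad w_k\ge0,\qquad \varphi(x_k)>0,\qquad u^Tx_k\le0. \tag{4.5}$$

Suppose that (4.5) holds for some $k\ge j$ and that $s_k\ge0$. Multiplying $B_ks_k=-\gamma_kF(x_k)$ by $\ell^T$ gives

$$\kappa_k\,u^Ts_k=-\gamma_k\varphi(x_k)-w_k^Ts_k<0.$$

Thus $u^Tx_{k+1}<0$, and (4.3) gives $\varphi(x_{k+1})>\varphi(x_k)$. The bracket in (4.4) is therefore positive, and (4.5) holds for $k+1$. ∎

## 5. EXAMPLES.

We show that the bound in Theorem 3.2(a) cannot be lowered in general, and that Theorem 3.2(c) fails for $m=3$. Both examples consist of uncoupled equations, so they are isotone and have M-matrix Jacobians.

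We first describe very short steps from a state $(x,B)$. Let $L$ be an $(m-1)\times m$ matrix whose null space is spanned by $F(x)$. Put $X_0=LB$ and $Y=LF'(x)$, and define

$$X_{j+1}=X_j+Yd_jd_j^T/|d_j|^2,\qquad d_j\text{ spanning the null space of }X_j. \tag{5.1}$$

This is the limit of (1.2), multiplied by $L$, as the steps tend to zero. Suppose that $X_0,\dots,X_j$ have full rank. By continuity, sufficiently small step lengths bring the lines of the next $j+1$ steps arbitrarily close to those of $d_0,\dots,d_j$, unless a singular matrix stops the method first. Note that $Yd_0=0$ only if $d_0$ is parallel to Newton's direction at $x$.

Let $p>0$ be a unit vector, and let the columns of $E$ be an orthonormal basis of $p^\perp$. For $m=3$ we identify $R^2$ with the complex plane.

**LEMMA 5.1.** Let $m=2$ and $\lambda>2$, or let $m=3$ and $\lambda=\sigma e^{2\pi i/3}$ with $0<\sigma\le1$. Normalize $p^Td_j=1$ and put $u_j=\lambda^{-1}Yd_j$. There is a $\delta>0$, depending only on $\lambda$ if $m=2$ and absolute if $m=3$, with the following property. If $u_0\neq0$ and

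$$p^m,\quad |X_0-E^T|,\quad |\lambda^{-1}Y-E^T|,\quad |u_0|$$

are all at most $\delta$, then for some $j$ the matrices $X_0,\dots,X_j$ have full rank and $d_j$ has components of opposite signs.

**PROOF.** Let $\delta\le\delta_1$ be small. We have $X_{j+1}d_j=\lambda u_j$ and $|X_{j+1}-X_j|\le|\lambda u_j|$. As long as $|X_{j+1}-E^T|\le\delta_1$, it follows that

$$d_{j+1}=d_j-E(X_{j+1}E)^{-1}\lambda u_j,\qquad u_{j+1}=\big(1-\lambda(1+O(\delta_1))\big)u_j.$$

Fix $\delta_1$ so small that, for some $c>0$ independent of $\sigma$,

$$1+c|\lambda|\le|u_{j+1}/u_j|\le1+2|\lambda|.$$

We may also arrange that $u_j$ changes sign at each step if $m=2$, and that its argument decreases by between $c\sigma$ and $\pi/4$ if $m=3$.

Summing the increments gives $|X_{j+1}-X_0|\le(|\lambda|+1/c)|u_j|$. So this description remains valid until $|u_j|$ exceeds a small $\delta_2>0$ independent of $\delta$. One revolution of $u_j$ (two steps if $m=2$) multiplies $|u_j|$ by a bounded factor.

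Let $\rho$ be the last row of $E$, so that $|\rho|^2=1-(p^m)^2$. For small $\delta$, the last revolution before $\delta_2$ is exceeded contains a $j$ for which $u_j$ makes an angle at most $\pi/4$ with $-\rho$ and $|u_j|\ge\delta_3$. Here $\delta_3>0$ is independent of $\delta$. Since $d_j=p+Eu_j+O(\delta)$, we get

$$d_j^m\le-\delta_3/2+O(\delta)<0.$$

Another component is positive because $p^Td_j=1$. ∎

**EXAMPLE 5.1.** Let $k>2$. Choose a smooth $\phi_1$ with $\phi_1(0)=0$, $\phi_1'(0)=1$, $1\le\phi_1'\le k$, and $\phi_1'=k$ on $[1,\infty)$. Define $\phi_2(0)=0$ and $\phi_2'=\phi_1'-\chi$, where $\chi(r)=e^{-1/(r-2)}$ for $r>2$ and $\chi(r)=0$ otherwise. For small $\eta>0$ let

$$F(x)=\big(\phi_1(x^1)-\phi_1(3),\ \ \eta\,[\phi_2(x^2/\eta)-\phi_1(3)]\big)^T,\qquad x_0=0,\qquad B_0=F'(0)=I.$$

Here $\kappa=1$ and $\kappa_0=k/2$, which can be arbitrarily close to $1$.

Let $p$ be the unit vector along $(1,\eta)^T$. The iterates stay on the ray through $p$ while $x^1\le2$. Arbitrarily small steps can reach $x^1=2$ exactly, with $B=kpp^T+EE^T$.

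Take one more step, to $x^1=2+\xi$, and let $\bar\chi$ be the mean of $\chi$ over $[2,2+\xi]$. The new Broyden direction differs from $p$ by $O(\bar\chi)$. The new Newton direction differs from $p$ by a quantity of exact order $\chi(2+\xi)$. Since $\bar\chi=o(\chi(2+\xi))$ as $\xi\to0$, we have $u_0\ne0$.

With $L\to E^T$ we also have $X_0\to E^T$, $Y\to kE^T$ and $u_0\to0$. So Lemma 5.1 applies with $\lambda=k$ if $\eta\le\delta$. *For every $\varepsilon>0$, some $\varepsilon$-sequence leads to breakdown or to a step with components of opposite signs.*

**EXAMPLE 5.2.** Let $m=3$. Fix $p>0$ with $p^3\le\delta$, where $\delta$ comes from Lemma 5.1, and write $E=(f_1,f_2)$. Put $\Theta=3\pi/4$. For small $\psi>0$ let $\omega=\Theta/(1-\cos\psi)$ and

$$\tau(t)=p\cos\psi+(f_1\cos\omega t+f_2\sin\omega t)\sin\psi,\qquad v(t)=e^{ct}\tau(t),\qquad x(t)=\int_0^tv.$$

For small $\psi$ we have $\tau>0$. Choose $c>0$ so large that every $v^i$ is increasing. Let $\phi_i$ be the inverse function of $t\mapsto x^i(t)$, and put $F^i(x)=\phi_i(x^i)-1$.

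The $\phi_i$ are increasing and concave, and $x(t)$ is the Newton path from $0$. Every hypothesis of Theorem 3.2(c) holds except $m=2$. Take $B_0=\kappa F'(0)$ with any $\kappa\ge1$.

The normal vectors $n_1=-p\sin\psi+(f_1\cos\omega t+f_2\sin\omega t)\cos\psi$ and $n_2=-f_1\sin\omega t+f_2\cos\omega t$ satisfy

$$(n_1+in_2)'=-i\omega\cos\psi\,(n_1+in_2)-i\omega\sin\psi\ \tau.$$

So the columns of $N$ may be taken as the real and imaginary parts of

$$e^{i\omega t\cos\psi}(n_1+in_2)=e^{-i\Theta t}(f_1+if_2)+O(\psi).$$

With $R_t$ the plane rotation through $\Theta t$, this says $N(t)=ER_t+O(\psi)$. Also $J(0)^{-1}J(t)=e^{-ct}(I+O(\psi))$. Therefore

$$S(t)=\kappa^{-1}e^{-ct}\big(R_t+O(\psi)\big),$$

with error terms independent of $c$ and $\kappa$.

For small $\psi$ the eigenvalues of $S(t)$ lie in $\Delta$ when $\Theta t\le\pi/4$, and are not real when $\Theta t\ge\pi/4$. By Remark 3.2 and Theorem 3.3, *some arbitrarily small step lengths give monotone convergence.*

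Now use these step lengths only until $t_n$ first reaches $t=8/9$, where $\Theta t=2\pi/3$. Choose $L=R_tN(0)^TB_0^{-1}+O(\varepsilon)$ with null space spanned by $b_n$. By Lemma 2.1(i) and (2.6), as $\varepsilon\to0$,

$$X_0\to R_tN(t)^T=E^T+O(\psi),\qquad Y\to\kappa^{-1}e^{-ct}R_t\big(E^T+O(\psi)\big),\qquad u_0\to0.$$

The proof of Theorem 3.3 gives $r_n=\varepsilon\bar r(t)+o(\varepsilon)$. For $z$ and $\mu$ as in Remark 3.2 we have $z^T\bar r=z^Tg/(1-\mu)\ne0$ and $z^Tb=0$. So $F'(x_n)v_n=b_n+\pi_nr_n$ is not parallel to $b_n$, and $u_0\ne0$.

For small $\psi$, Lemma 5.1 applies with $\sigma=\kappa^{-1}e^{-ct}$. *For every $\kappa\ge1$ and every $\varepsilon>0$, some $\varepsilon$-sequence leads to breakdown or to a step with components of opposite signs.*

## 6. DISCUSSIONS.

(i) By Lemma 2.1(i), small Broyden steps learn nothing about the Jacobian across the path. They only carry the initial information along in the parallel frame. In the plane that information is a single number, which keeps the correct sign and can be scaled. With two or more normal directions it can become rotated against the Jacobian, and Section 4 and Example 5.2 exploit this.

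(ii) The positive theorems concern small steps and do not give superlinear convergence. The bound on $\varepsilon$ is not explicit. Theorem 3.3 is an existence result, since its step lengths are defined from the Newton path.

(iii) The systems in Theorem 4.1 rely on an invariant subspace, and we do not claim that the obstruction survives perturbation of $F$. They have positive inverse Jacobians rather than being isotone, so they do not contradict [7]. Of the diagonal rescalings proposed there, the theorem covers the scalar ones.

(iv) One case of our question remains open: whether suitable $\kappa$ and step lengths always exist when $m=3$ and every $F'(x)$ is an M-matrix. Example 5.2 shows that in this case, for $\kappa\ge1$, it is not enough for the step lengths to be small.

## REFERENCES

1. BROYDEN, C.G., A class of methods for solving nonlinear simultaneous equations, Math. Comp. 19 (1965), 577-593.
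2. BROYDEN, C.G., DENNIS, J.E. and MORÉ, J.J., On the local and superlinear convergence of quasi-Newton methods, J. Inst. Math. Appl. 12 (1973), 223-245.
3. GAY, D.M., Some convergence properties of Broyden's method, SIAM J. Numer. Anal. 16 (1979), 623-630.
4. GRIEWANK, A., The "global" convergence of Broyden-like methods with a suitable line search, J. Austral. Math. Soc. Ser. B 28 (1986), 75-92.
5. LI, D.H. and FUKUSHIMA, M., A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, Optim. Methods Softw. 13 (2000), 181-201.
6. ORTEGA, J.M. and RHEINBOLDT, W.C., Iterative Solution of Nonlinear Equations in Several Variables, Academic Press (1970).
7. SEN, R., CHATTOPADHYAY, R. and SAHA, T., On a general convergence for Broyden like update method, Internat. J. Math. & Math. Sci. 14 (1991), 349-362.
8. GEORG, K., On tracing an implicitly defined curve by quasi-Newton steps and calculating bifurcation by local perturbations, SIAM J. Sci. Statist. Comput. 2 (1981), 35-50.
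9. ALLGOWER, E.L. and GEORG, K., Numerical Continuation Methods, Springer (1990).
10. BISHOP, R.L., There is more than one way to frame a curve, Amer. Math. Monthly 82 (1975), 246-251.
11. DESOER, C.A., Slowly varying discrete system $x_{i+1}=A_ix_i$, Electron. Lett. 6 (1970), 339-340.
12. HAUTUS, M.L.J., Stabilization, controllability and observability of linear autonomous systems, Indag. Math. 32 (1970), 448-455.
13. BERMAN, A. and PLEMMONS, R.J., Nonnegative Matrices in the Mathematical Sciences, Academic Press (1979).
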